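# NON-RECURSIVE SUPPORTS AND IDEALS OF ALGEBRAS OF BOUNDED POLYNOMIALS IN THREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomials bounded on a semi-algebraic set form an algebra, and the exponents occurring in them form its support. Du and Ho gave a condition under which this support is the set of lattice points of a convex cone. We ask how complicated it can be in general. We construct a polynomial $f$ in three variables with integer coefficients such that, for every $r>0$, the algebra of polynomials bounded on $\{f\le r\}$ has non-recursive support and contains a two-generated ideal with undecidable membership problem. Neither can happen for a plane set that is defined over $\mathbb Q$ and is the closure of its interior. In four variables, no algorithm decides whether the support is the set of lattice points of a convex cone. The main tool is a theorem on extending polynomials from a union of hypersurfaces to a union of thin tubes.

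## 1. Introduction

For $K\subset\mathbb R^n$, let $B(K)\subset\mathbb R[X]$ be the algebra of polynomials bounded on $K$. Its *support* $\operatorname{supp}B(K)\subset\mathbb N^n$ consists of all $\alpha$ such that $X^\alpha$ occurs in some element of $B(K)$. For a family $F=(f_1,\dots,f_m)$ vanishing at the origin and positive $r_1,\dots,r_m$, write $[F\le r]=\{f_1\le r_1,\dots,f_m\le r_m\}$.

Building on Ha and Ho [4], Du and Ho [3] minimize elements of $B([F\le r])$ by means of a monomial change of variables. They call $F$ *$W$-asymptotic* if, far from the origin, $\max_i f_i$ dominates a positive multiple of $|X^\alpha|$ for each $\alpha\in W$. For such a finite set $W$ in the Newton polyhedron of $F$, they prove
$$\mathcal A(C(W))\subset B([F\le r])\subset\mathcal A(C(F)).\tag{1}$$
Here $C(W)$ and $C(F)$ are the cones generated by $W$ and by the exponents of $F$, and $\mathcal A(C)$ is spanned by the monomials with exponents in $C$. They then assume $C(W)=C(F)$, so that membership in the support is decided by linear programming.

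In this paper we ask which supports can occur when that assumption is dropped, and in particular whether they can still be computed. Quantifier elimination decides whether a given rational polynomial is bounded on a set defined over $\mathbb Q$. It does not settle our question, which involves polynomials of all degrees.

The closest earlier results concern finite generation. Plaumann and Scheiderer [9] proved that $B(K)$ is finitely generated for open semi-algebraic $K\subset\mathbb R^2$. In [10] they computed it for sets satisfying a toric compatibility condition. Krug [6] and Mondal and Netzer [8] found regular semi-algebraic sets in $\mathbb R^3$ for which $B(K)$ is not finitely generated. This alone does not prevent computation: the algebra $\mathbb R+X_2\mathbb R[X_1,X_2]$ is not finitely generated, yet its support is evident. We know of no earlier undecidability result for supports or ideals of bounded algebras. A different undecidable problem about supports, for ideals of polynomial rings, is treated in [1].

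We show that computability fails in the same dimension as finite generation. Every recursively enumerable set can be read off from the support of $B([f\le r])$ for a single polynomial $f\in\mathbb Z[X_1,X_2,X_3]$, and also from an ideal with two generators (Theorem 3.1). The level $r>0$ is arbitrary, so the set may be taken to be a smooth manifold with boundary. Among sets over $\mathbb Q$ that are closures of their interiors, neither the number of variables nor the number of generators can be lowered (Proposition 3.1). With a fourth variable, the same behaviour occurs inside (1) with $C(W)$ unimodular (Example 1). In four variables it is also undecidable whether the support is the set of lattice points of a convex cone (Theorem 3.2).

Two known ideas enter the proof. One is the use of an extra variable to turn growth conditions into boundedness, as in [8, Proposition 5.1]. The other is the coding of counter machines by prime powers [7, 2], a standard source of undecidable problems in algebra [5]. The new ingredients are the extension theorem (Proposition 2.1) and the realization of functional equations in one variable by bounded polynomials in three variables (Proposition 2.2).

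Section 2 contains these geometric results. Section 3 applies them to counter machines.

## 2. Algebra of polynomials bounded on a union of tubes

For a finite set $\mathcal Z\subset\mathbb R[X]$ and $c>0$, put
$$K(\mathcal Z,c)=\{X\in\mathbb R^n\mid |\zeta(X)|\le c\text{ for all }\zeta\in\mathcal Z\}.$$
We write $\mathbb Q[X]_{\le\delta}$ for the polynomials of degree at most $\delta$. We shall use the following consequence of the equivalence of norms.

$(*)$ If $\sum_j c_jw^j$ is bounded by $1$ on $[-R,R]$, then $|c_j|R^j$ is bounded by a constant depending only on the degree.

**2.1. Unions and sublevel sets.** Unions of the sets $K(\mathcal Z,c)$ can be replaced by a single inequality.

**Lemma 2.1.** *From finite sets $\mathcal Z_1,\dots,\mathcal Z_e\subset\mathbb Q[X]$ one can compute $c\ge1$ and $f\in\mathbb Z[X]$ with $f(0)=0$ such that, for every $r>0$,*
$$\bigcap_\ell B(K(\mathcal Z_\ell,c))\subset B([f\le r])\subset\bigcap_\ell B(K(\mathcal Z_\ell,1)).$$

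*Proof.* Put $h_\ell=1+\sum_{\zeta\in\mathcal Z_\ell}\zeta^2$, $M=1+\max_\ell|\mathcal Z_\ell|$ and $c=4eM$. Consider the polynomial
$$f_0=(1+\|X\|^2)\,h_1\cdots h_e\Big(1-\sum_\ell\frac{2M}{h_\ell}\Big).$$
On $K(\mathcal Z_\ell,1)$ we have $h_\ell\le M$, so $f_0\le-(1+\|X\|^2)$. Outside $\bigcup_\ell K(\mathcal Z_\ell,c)$ every $h_\ell$ is at least $4eM$, so $f_0\ge(1+\|X\|^2)/2$. Let $f\in\mathbb Z[X]$ be a positive multiple of $f_0-f_0(0)$. Outside a ball depending on $r$, the set $[f\le r]$ contains $\bigcup_\ell K(\mathcal Z_\ell,1)$ and is contained in $\bigcup_\ell K(\mathcal Z_\ell,c)$. □

**2.2. Extension from hypersurfaces to tubes.** Let $g_1,\dots,g_e\in\mathbb Q[X]$ be nonzero, put $G_\ell=\prod_{m\ne\ell}g_m$, and let $\Pi_1,\dots,\Pi_e\subset\mathbb Q[X]$ be finite sets. Define
$$\mathcal M_\ell(N)=\operatorname{span}_{\mathbb Q}\{\varphi\,g_\ell^kX^\beta\mid\varphi\in\mathbb Q[\Pi_\ell],\ k\ge1,\ |\beta|\le Nk\}.$$
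Its elements vanish on $\{g_\ell=0\}$. They are bounded on any tube around this hypersurface on which $\Pi_\ell$ and $g_\ell(1+\|X\|)^N$ are bounded.

**Proposition 2.1.** *Assume that $\mathbb Q[X]/(g_\ell,G_\ell)$ is a finite $\mathbb Q[\Pi_\ell]$-module for every $\ell$. Then one can compute an integer $N$ with the following property. Whenever $u,u_1,\dots,u_e\in\mathbb Q[X]$ satisfy $u\equiv u_\ell\pmod{g_\ell}$ for all $\ell$, one can compute $\widetilde u\in\mathbb Q[X]$ such that*
$$\widetilde u-u_\ell\in\mathcal M_\ell(N)\quad\text{for all }\ell.$$

The point is that $N$, which fixes the width of the tubes, does not depend on the degrees of the $u_\ell$. We need a division lemma.

**Lemma 2.2.** *Suppose that $\mathbb Q[X]/(g,\hat g)$ is a finite $\mathbb Q[\Pi]$-module. One can compute an integer $M$ such that, for every $L\ge1$, every $T\in\mathbb Q[X]_{\le\delta}$ can be written effectively as*
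$$T=R+g^LT'+\hat g^LT'',$$
*where $R$ lies in the $\mathbb Q[\Pi]$-span of $\mathbb Q[X]_{\le ML}$ and the other two summands have degree at most $M(\delta+L)$.*

*Proof.* By integrality, for some $a\ge1$ there are identities
$$X_i^a=\sum_{j<a}\varphi_{ij}X_i^j+gA_i+\hat gA_i',\qquad\varphi_{ij}\in\mathbb Q[\Pi],\quad i=1,\dots,n.\tag{2}$$
They can be found by exhaustive search. Let the integer $c\ge1$ bound the degrees in $X$ of $g$, $\hat g$ and all $\varphi_{ij},A_i,A_i'$.

We rewrite $T$ as a sum of terms $\varphi g^k\hat g^lX^\beta$ with $\varphi\in\mathbb Q[\Pi]$, starting from its expansion in monomials. Whenever a term has $k<L$, $l<L$ and some $\beta_i\ge a$, we apply (2) to it. Each new term is of one of two kinds:

- $k$ and $l$ are unchanged, $|\beta|$ drops, and $\deg\varphi$ grows by at most $c$;
- $k+l$ grows by one, $\deg\varphi$ is unchanged, and $|\beta|$ grows by at most $c$.

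Hence the process stops, and every term satisfies $k,l\le L$ and
$$\deg\varphi+c|\beta|\le c\delta+c^2(k+l).$$
In particular every term has degree at most $c\delta+2(c^2+c)L$. A final term with $k,l<L$ has $|\beta|<na$, so $\deg(g^k\hat g^lX^\beta)\le2cL+na$. These terms form $R$, and the others are divisible by $g^L$ or $\hat g^L$. Take $M=2c^2+2c+na$. □

*Proof of Proposition 2.1.* Choose $M\ge\max_\ell\deg g_\ell$ such that Lemma 2.2 holds for all the triples $(g_\ell,G_\ell,\Pi_\ell)$. Put $N=2M^2+2M$. Call $\hat u$ an *$(L,\delta)$-approximation* if, for every $\ell$,
$$\hat u-u_\ell\in g_\ell^LT_\ell+\mathcal M_\ell(N)\quad\text{with}\quad\deg T_\ell\le\delta.$$
The polynomial $u$ is a $(1,\delta)$-approximation for some $\delta$.

Given an $(L,\delta)$-approximation $\hat u$, put $L'=2ML$. Use Lemma 2.2 to write $T_\ell=R_\ell+g_\ell^{L'}T_\ell'+G_\ell^{L'}T_\ell''$, and set
$$\hat u'=\hat u-\sum_m g_m^LG_m^{L'}T_m''.$$
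Since $ML'\le NL$, we have $g_\ell^LR_\ell\in\mathcal M_\ell(N)$. Therefore, modulo $\mathcal M_\ell(N)$,
$$\hat u'-u_\ell\equiv g_\ell^{L+L'}T_\ell'-\sum_{m\ne\ell}g_m^LG_m^{L'}T_m''.$$
The right side is divisible by $g_\ell^{L'}$ and has degree at most $\delta'=ML+M(\delta+L')$. So $\hat u'$ is an $(L',\delta')$-approximation, and
$$\frac{\delta'}{L'}=\frac12\cdot\frac\delta L+M+\frac12.$$
Under iteration, $\delta/L$ tends to $2M+1<N$. After finitely many steps $\delta\le NL$, and then $g_\ell^LT_\ell\in\mathcal M_\ell(N)$ for all $\ell$. □

**2.3. Tubes attached to a system of functional equations.**

**Definition 2.1.** A *grid system* is given by integers $p,q\ge2$, numbers $d_0=0$ and $d_1,\dots,d_{q-1}\in\{0,1\}$, and nonconstant polynomials $\pi_{ij}\in\mathbb Q[z]$ for $0\le i<p$, $0\le j<q$, with $\pi_{0j}=z$ for all $j$. A *tuple* is a family $\Omega=(\Omega_0,\dots,\Omega_{q-1})$ in $\mathbb R[z,v]$ with $\deg_z\Omega_j\le d_j$. It is a *solution* if
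$$\sum_{j=0}^{q-1}\Omega_j(z,\pi_{ij}(z))=0,\qquad i=0,\dots,p-1.\tag{3}$$
The *output space* $V\subset\mathbb R[v]$ consists of the components $\Omega_0$ of solutions.

The equations are linear with rational coefficients. So the solutions are spanned by rational ones, and every rational element of $V$ comes from a rational solution.

Fix a grid system and an integer $\eta>\max\deg\pi_{ij}$. Put
$$\Theta_k(s)=\prod_{i=0}^{k-1}(s-i),\qquad H(z)=\prod_{i=1}^{\eta}(z-i),\qquad G=\Theta_p(x)\Theta_q(y),\qquad\widehat G=G/y.$$
In $(x,y,z)$-space, $\{G=0\}$ is a union of $e=p+q$ planes. To each plane $\ell$ we attach the following data.

| plane $\ell$ | $g_\ell$ | $s$ | $\Theta$ | $\Lambda(s,z)$ | $(a_\ell,b_\ell)$ |
|---|---|---|---|---|---|
| $y=j$ | $y-j$ | $x$ | $\Theta_p$ | $\Lambda_j(x,z)$ | $(0,d_j)$ |
| $x=i$ | $x-i$ | $y$ | $\Theta_q$ | $z$ | $(q-2,0)$ |

Here $\Lambda_j$ is the polynomial with $\deg_x\Lambda_j<p$ and $\Lambda_j(i,z)=\pi_{ij}(z)$ for all $i$. Define
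$$\pi_\ell=\Lambda(s,z)+\Theta(s)H(z),\qquad\mathcal V_\ell=\sum_{m\le a_\ell,\ k\le b_\ell}\mathbb R[\pi_\ell]\,s^mz^k.$$
In both cases $\deg_s\Lambda<\deg\Theta$ and $\deg_z\Lambda<\eta$. Moreover $\Lambda(s_0,z)$ is nonconstant for each root $s_0$ of $\Theta$.

Let $\lambda\in[-1,1]$. Divide the equation $\pi_\ell=\lambda$ by $\Theta(s)$, respectively by $H(z)$, and apply the implicit function theorem at infinity. We find the following real curves in $\{\pi_\ell=\lambda\}$, given by convergent Laurent series in $1/\sigma$ as $\sigma\to+\infty$:

- for each root $z_0$ of $H$, a *horizontal branch* $s=\sigma$, $z=z_0+O(1/\sigma)$;
- for each root $s_0$ of $\Theta$, a *vertical branch* $z=\sigma$, $s=s_0+O(1/\sigma)$.

The *branches of $\ell$* are all these curves, for all $\lambda\in[-1,1]$. The *weight* $d$ of a branch is $a_\ell$ if it is horizontal and $b_\ell$ if it is vertical.

**Lemma 2.3.** (i) *On each branch, $z\Theta(s)\sim\gamma\sigma^\nu$ with $\gamma\ne0$ and an integer $\nu\ge-\eta$.*

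(ii) *Let $u\in\mathbb R[s,z]$. If $u$ is bounded on every branch of $\ell$, then $u\in\mathbb R[\pi_\ell]$. If $u=o(\sigma^{d+1})$ on every branch, where $d$ is its weight, then $u\in\mathcal V_\ell$.*

*Proof.* (i) On a horizontal branch $\nu=\deg\Theta$, since $z_0\ne0$. On a vertical branch, $s-s_0=O(\sigma^{-\eta})$ would give $\lambda=\Lambda(s_0,\sigma)+O(1)$, which is impossible. So the series $s-s_0$ has leading exponent greater than $-\eta$, and the claim follows.

(ii) Let $(a,b)=(0,0)$ in the first case and $(a,b)=(a_\ell,b_\ell)$ in the second. Put $\theta=\deg\Theta$, so that $a<\theta$ and $b<\eta$. The leading form of $\pi_\ell$ is $s^\theta z^\eta$. By induction on the degree we can write
$$u=\sum_{m<\theta\text{ or }k<\eta}u_{mk}(\pi_\ell)s^mz^k.$$
Fix $\lambda\in[-1,1]$ and suppose that $u_\lambda=\sum u_{mk}(\lambda)s^mz^k$ is nonzero. Let $u^*(s)z^k$ be its leading term in $z$. On the vertical branch at $s_0$ we have $u=u^*(s_0)\sigma^k+O(\sigma^{k-1})$. Hence
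$$k>b\ \Longrightarrow\ u^*\text{ vanishes at all roots of }\Theta\ \Longrightarrow\ \deg u^*\ge\theta.\tag{4}$$
If $\deg u^*\ge\theta$, the form of the sum forces $k<\eta$. So $\deg_zu_\lambda<\eta$ in every case. The horizontal branches give $\deg_su_\lambda<\theta$ in the same way. Now (4) yields $\deg_zu_\lambda\le b$, and symmetrically $\deg_su_\lambda\le a$. As $\lambda$ is arbitrary, $u_{mk}=0$ unless $m\le a$ and $k\le b$. □

Write $\pi_*$ for the polynomial $\pi_\ell$ of the plane $y=0$. It restricts to $z$ on the line $x=y=0$. Put $\gamma_j=\Theta_q'(j)/\Theta_q'(0)$. By Lagrange's formula,
$$\text{the polynomial of degree}<q\text{ with values }\gamma_jU_j\text{ at }y=j\text{ has degree}\le q-2\iff\sum_jU_j=0.\tag{5}$$

**Lemma 2.4.** *If $u\in\mathbb R[x,y,z]$ satisfies $u|_\ell\in\mathcal V_\ell$ for all $\ell$, then $u|_{y=0}=\Omega_0(\pi_*)$ for some $\Omega_0\in V$. In particular $u(0,0,z)=\Omega_0(z)$.*

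*Proof.* On the plane $y=j$ write $u=\gamma_j\Omega_j(z,\pi_\ell)$ with $\deg_z\Omega_j\le d_j$. Then $u(i,j,z)=\gamma_j\Omega_j(z,\pi_{ij}(z))$. On the plane $x=i$ we have $\pi_\ell\equiv z$ modulo $\Theta_q(y)$. So $u(i,y,z)$ is congruent modulo $\Theta_q(y)$ to a polynomial of degree at most $q-2$ in $y$. By (5), $\Omega$ is a solution. □

The ring $\mathbb Q[x,y,z]/(g_\ell,G/g_\ell)=\mathbb Q[s,z]/(\Theta)$ is a product of copies of $\mathbb Q[z]$, and $\pi_\ell$ is nonconstant in each of them. Thus Proposition 2.1 applies with $\Pi_\ell=\{\pi_\ell\}$. Let $N$ be the integer it provides, and put $N'=N+3e$. With a fourth variable $t$, define
$$\mathcal Z_\ell=\{\pi_\ell,\ g_\ell,\ g_\ell x^{N'},\ g_\ell y^{N'},\ g_\ell z^{N'}\}\cup\{t\,s^mz^k\mid m\le a_\ell,\ k\le b_\ell\}.$$
We call the sets $K(\mathcal Z_\ell,c)\subset\mathbb R^4$, $c>0$, the *tubes*.

**Lemma 2.5.** *For each rational tuple $\Omega$ one can compute $u_\Omega\in\mathbb Q[x,y,z]$ with $u_\Omega|_{y=0}=\Omega_0(\pi_*)$, such that the following polynomials are bounded on every tube:*

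(i) *$t\,u_\Omega$, if $\Omega$ is a solution;*

(ii) *$\widehat G(u_\Omega-u_{\Omega'})$, if $\Omega_0=\Omega_0'$;*

(iii) *$G$, $\ G\widehat G$, $\ Gt$ and $G\widehat G\,t\,u_\Omega$.*

*Proof.* For the plane $y=j$ put $u_\ell=\gamma_j\Omega_j(z,\pi_\ell)$. For the plane $x=i$, let $\sum_{m<q}\varphi_m(z)y^m$ take the values $\gamma_j\Omega_j(z,\pi_{ij}(z))$ at $y=j$, and put $u_\ell=\sum_{m<q}\varphi_m(\pi_\ell)y^m$. If $\Omega$ is a solution, then $u_\ell\in\mathcal V_\ell$ for all $\ell$, by (5).

For any tuple, the $u_\ell$ agree on the lines where two planes meet. Let $u'$ be the Lagrange interpolant in $y$ of the data on the planes $y=j$. Let $u''$ be the interpolant in $x$ of the differences $u_\ell-u'|_\ell$ on the planes $x=i$. Then $u''$ vanishes on each plane $y=j$, so $u'+u''\equiv u_\ell\pmod{g_\ell}$ for all $\ell$. Proposition 2.1 gives $u_\Omega$ with $u_\Omega-u_\ell\in\mathcal M_\ell(N)$.

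Put $\rho=1+|x|+|y|+|z|$. On $K(\mathcal Z_\ell,c)$, the polynomials $\pi_\ell$, $t$ and those in $t\mathcal V_\ell$ are bounded, and $g_\ell=O(\rho^{-N'})$. Hence every element of $\mathcal M_\ell(N)$ is $O(\rho^{-3e})$, and (i) follows. We also have
$$u_\Omega=O(\rho^{q-1}),\qquad G=O(\rho^{-2e}),\qquad\widehat G=O(\rho^{e}),$$
which gives (iii). For (ii), if $\ell$ is the plane $y=0$ then $u_\Omega-u_{\Omega'}\in\mathcal M_\ell(N)$. For every other plane, $g_\ell$ divides $\widehat G$, so $\widehat G=O(\rho^{-2e})$ on its tube. □

**2.4. A change of variables.** We now return from four variables to three. Put $D=2(N'+\eta)+1$ and
$$\Phi:\mathbb R^3\to\mathbb R^4,\qquad(x,y,w)\mapsto(x,y,z,t)=(x,\ y,\ G^{D-1}w^D,\ Gw).$$
Through $\Phi$ we regard $z$ and $t$ as elements of $\mathbb Q[x,y,w]$. They satisfy $t^D=Gz$. Let $f\in\mathbb Z[x,y,w]$ be given by Lemma 2.1 for the pullbacks of the sets $\mathcal Z_\ell$ and of $\mathcal Z_*=\{x/p,\,y/q,\,z\}$. Put
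$$\phi_1=G\widehat G,\qquad\phi_2=Gt,\qquad\psi_m=G\widehat G\,t\,u_{(v^m,0,\dots,0)}\quad(m\in\mathbb N).$$

**Proposition 2.2.** *Let $r>0$ and $B=B([f\le r])$. Then $\phi_1$, $\phi_2$ and all $\psi_m$ lie in $B$, and for every $m\in\mathbb N$:*

(i) *$(1,1,1)+m(D-1,D-1,D)\in\operatorname{supp}B$ if and only if $v^m$ occurs in some element of $V$;*

(ii) *$\psi_m\in\phi_1B+\phi_2B$ if and only if $v^m\in V$.*

The proof rests on the following description of bounded polynomials.

**Lemma 2.6.** *Every $h\in B$ has a unique expression $h=\sum_{j=0}^{D-1}t^jh_j(x,y,z)$ with polynomials $h_j$. For every plane $\ell$, we have $h_0|_\ell\in\mathbb R[\pi_\ell]$ and $h_1|_\ell\in\mathcal V_\ell$.*

*Proof.* Write $h=\sum_n c_n(x,y)w^n$. By Lemma 2.1 and the choice of $\mathcal Z_*$, it is bounded on the set where
$$|x|\le p,\qquad|y|\le q,\qquad G\ne0,\qquad|w|\le|G|^{-(D-1)/D}.$$
By $(*)$, $c_n=O(|G|^{n-n/D})$ on this rectangle. Each line of $\{G=0\}$ crosses the interior of the rectangle, so $G^{n-\lfloor n/D\rfloor}$ divides $c_n$. For $n=Dm+j$ with $0\le j<D$ we have $G^{n-m}w^n=t^jz^m$. This proves existence, and comparing powers of $w$ proves uniqueness.

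Fix a branch $(s(\sigma),z(\sigma))$ of $\ell$, with weight $d$ and with $\nu$ as in Lemma 2.3(i). Put $\vartheta=1/\sqrt2$. Move the branch off the plane by keeping $s,z$ and setting
$$g_\ell=\sigma^{-\kappa},\qquad\kappa=\nu+D(d+\vartheta)>-\eta+D/2>N'.$$
Along this curve, $Gz$ is asymptotic to a nonzero multiple of $\sigma^{\nu-\kappa}$. Since $D$ is odd, we may put $t=(Gz)^{1/D}$ and $w=t/G$. Then $\Phi(x,y,w)=(x,y,z,t)$, and $t$ is asymptotic to a nonzero multiple of $\sigma^{-d-\vartheta}$.

On the curve $|\pi_\ell|\le1$, and all other elements of $\mathcal Z_\ell$ tend to zero. By Lemma 2.1, $h$ stays bounded as $\sigma\to\infty$. Expand
$$h=\sum_{j<D}\sum_{k\ge0}t^jg_\ell^k\,h_{jk}(s,z).$$
Each term either vanishes on the curve or is asymptotic to a nonzero multiple of a power of $\sigma$ with exponent in $\mathbb Z-(j+Dk)\vartheta$. The integers $j+Dk$ are distinct and $\vartheta$ is irrational, so these exponents are distinct. Hence every term is bounded. In particular $h_{00}=O(1)$ and $h_{10}=O(\sigma^{d+\vartheta})=o(\sigma^{d+1})$. Since $h_j|_\ell=h_{j0}$, Lemma 2.3(ii) completes the proof. □

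*Proof of Proposition 2.2.* Where the elements of $\mathcal Z_*$ are bounded, so is $t$, because $t^D=Gz$. By Lemma 2.1, all the polynomials listed in Lemma 2.5 therefore pull back to elements of $B$.

(i) For $h\in B$, the coefficient of $w^{Dm+1}$ is $G^{(D-1)m+1}$ times the coefficient of $z^m$ in $h_1$. The polynomial $G/(xy)$ does not vanish at the origin. So $(xy)^{(D-1)m+1}w^{Dm+1}$ occurs in $h$ exactly when $z^m$ occurs in $h_1(0,0,z)$. By Lemmas 2.6 and 2.4, $h_1(0,0,v)\in V$. Conversely, for each rational solution $\Omega$, the element $h=t\,u_\Omega$ of $B$ has $h_1(0,0,v)=\Omega_0(v)$.

(ii) Write $u=u_{(v^m,0,\dots,0)}$. If $v^m\in V$, choose a rational solution $\Omega$ with $\Omega_0=v^m$. Then
$$\psi_m=\phi_1\cdot t\,u_\Omega+\phi_2\cdot\widehat G(u-u_\Omega),$$
and both coefficients lie in $B$.

Conversely, let $\psi_m=\phi_1h+\phi_2h'$ with $h,h'\in B$. Cancel $G$ and compare the terms whose degree in $w$ is $1$ modulo $D$. This gives
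$$\widehat G\,u=\widehat G\,h_1+h_0'\quad\text{in }\mathbb R[x,y,z].$$
By Lemma 2.6, $h_0'|_{y=0}=\varphi(\pi_*)$ for some polynomial $\varphi$. On the line $x=y=0$ we have $\widehat G=0$ and $\pi_*=z$, so $\varphi=0$. Since $\widehat G|_{y=0}\ne0$, it follows that $h_1|_{y=0}=u|_{y=0}=\pi_*^m$. Lemmas 2.6 and 2.4 give $v^m\in V$. □

## 3. Undecidability

**Theorem 3.1.** *From a machine recognizing a recursively enumerable set $S\subset\mathbb N$, one can compute a polynomial $f\in\mathbb Z[X_1,X_2,X_3]$ with $f(0)=0$, integers $D,Q\ge2$, polynomials $\phi_1,\phi_2\in\mathbb Q[X]$ and a computable sequence $(\Psi_k)$ in $\mathbb Q[X]$ with the following property. For every $r>0$, the polynomials $\phi_1,\phi_2,\Psi_k$ lie in $B=B([f\le r])$, and for every $k\in\mathbb N$ these statements are equivalent:*

(i) *$k\in S$;*

(ii) *$(1,1,1)+Q^k(D-1,D-1,D)\in\operatorname{supp}B$;*

(iii) *$\Psi_k\in\phi_1B+\phi_2B$.*

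To prove it we must simulate a machine by a grid system. In a grid system every unknown appears in every equation, so we first pass to a more flexible form.

A *difference system* has finitely many unknowns $Y_0,Y_1,\ldots\in\mathbb R[z,v]$. Each has a prescribed bound $0$ or $1$ on its degree in $z$, and the bound for $Y_0$ is $0$. There are finitely many equations
$$\sum_j\big[Y_j(z,\xi_{ij}(z))-Y_j(z,\bar\xi_{ij}(z))\big]=0,\tag{6}$$
with nonconstant $\xi_{ij},\bar\xi_{ij}\in\mathbb Q[z]$. An unknown is omitted from an equation by taking $\xi_{ij}=\bar\xi_{ij}=z$. The output space consists of the components $Y_0$ of solutions.

**Lemma 3.1.** *From a difference system one can compute a grid system with the same output space.*

*Proof.* Take as unknowns the $Y_j$, beginning with $Y_0$, together with copies $\bar Y_j$ having the same degree bounds. A row of (3) is specified by the polynomials substituted for $v$. Use the following rows:

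- row $0$, with $z$ in every unknown;
- for each $j$ and each sign, a row with $z\pm1$ in $Y_j$ and $\bar Y_j$, and $z$ elsewhere;
- for each equation (6), a row with $\xi_{ij}$ in $Y_j$ and $\bar\xi_{ij}$ in $\bar Y_j$.

A solution of (6) gives a solution of these rows by setting $\bar Y_j=-Y_j$.

Conversely, take a solution of the grid system and write $Y_j+\bar Y_j=T_0(v)+(v-z)T_1(v)$. Subtracting row $0$ from the rows of the second kind gives $T_0(z\pm1)\pm T_1(z\pm1)=T_0(z)$. Thus
$$T_1(z)=T_0(z-1)-T_0(z)=T_0(z)-T_0(z+1).$$
So $T_0$ is affine, $T_1=-T_0'$, and $Y_j+\bar Y_j=T_0(z)$ does not depend on $v$. Subtracting row $0$ from the rows of the third kind now gives (6). □

**Lemma 3.2.** *From a machine recognizing $S$, one can compute $Q\ge2$ and a difference system with output space $V$ such that $v^{Q^k}\in V$ for $k\in S$, while $v^{Q^k}$ occurs in no element of $V$ for $k\notin S$.*

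*Proof.* *The machine.* A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. At a non-halting state it either increments a counter and moves to a prescribed state, or tests a counter. A test has two transitions: one is taken if the counter is zero, and the other decrements the counter. By [7], one can construct a counter machine that halts from the counter values $(k,0,\dots,0)$ exactly when $k\in S$.

Call a configuration *initial* if its state is the initial state, whatever its counters. We arrange that
$$\text{infinite runs from distinct initial configurations never meet.}\tag{7}$$
To do so, add a new first counter and a memory counter. The new machine halts unless all counters except the first are zero. Otherwise it empties the first counter into both the memory and the old input counter, and then runs the old machine. In an infinite run the memory is eventually constant and determines the initial configuration, so (7) holds. By inserting tests of a spare counter that stays zero, we also arrange that no transition leads from a state to itself.

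*The equations.* Assign distinct primes $P_l$ to the counters. Put $Q_l=P_l^E$ with $E=\prod_l(P_l-1)$, and $Q=Q_1$. The *code* of the counter values $(n_l)$ is $m=\prod_lQ_l^{n_l}$. By Fermat's little theorem,
$$n_l>0\iff Q_l\mid m,\qquad n_l=0\iff m\equiv1\pmod{P_l}.$$
For each transition $\tau$, acting on counter $l$, take an unknown $\omega_\tau\in\mathbb R[v]$ and define two polynomials.

| transition $\tau$ | $O_\tau$ | $I_\tau$ |
|---|---|---|
| increment | $\omega_\tau(z)$ | $\omega_\tau(z^{Q_l})$ |
| decrement | $\omega_\tau(z^{Q_l})$ | $\omega_\tau(z)$ |
| counter is zero | $z\,\omega_\tau(z^{P_l})$ | $z\,\omega_\tau(z^{P_l})$ |

For each non-halting state $\mu$, impose
$$\sum_{\tau\text{ leaving }\mu}O_\tau-\sum_{\tau\text{ entering }\mu}I_\tau=\begin{cases}Y_0(2z)-Y_0(z)&\text{if }\mu\text{ is initial},\\0&\text{otherwise.}\end{cases}\tag{8}$$

These equations can be put in the form (6), because the forward difference is surjective on polynomials. For an increment or decrement, write $\omega_\tau(v)=Y_\tau(v+1)-Y_\tau(v)$. For a zero transition, take $Y_\tau$ of degree at most $1$ in $z$ and write
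$$Y_\tau(z,v+1)-Y_\tau(z,v)=\hat\omega_\tau(v)+z\,\omega_\tau(v).$$
Then add an unknown $Y^*_\tau\in\mathbb R[v]$ and the equation
$$Y_\tau(z,z^2+1)-Y_\tau(z,z^2)=Y^*_\tau(z)-Y^*_\tau(-z).$$
It can be solved for $Y^*_\tau$ exactly when the left side is odd, that is, when $\hat\omega_\tau=0$. Now each $\pm O_\tau$ and $\pm I_\tau$ is a bracket as in (6), and each unknown occurs in at most one bracket of each equation.

*Halting runs.* Let $k\in S$ and $m_0=Q^k$. Choose the $\omega_\tau$ so that $O_\tau=(2^{m_0}-1)\sum z^m$, summed over the codes $m$ at which the run from $(k,0,\dots,0)$ takes $\tau$. Every visit to a non-halting state is left once, and every visit except the starting one is entered once. Hence (8) holds with $Y_0=v^{m_0}$.

*Infinite runs.* Let $k\notin S$ and take any solution. For a non-halting configuration $\mathbf c$ with state $\mu$ and code $m$, let $\chi(\mathbf c)$ be the coefficient of $z^m$ in $\sum_{\tau\text{ leaving }\mu}O_\tau$. Only the transition actually taken at $\mathbf c$ contributes to it. For a code $m$, the coefficient of $z^m$ in $I_\tau$ equals $\chi(\mathbf c')$ if $\tau$ takes a configuration $\mathbf c'$ to the code $m$, and is zero if there is no such $\mathbf c'$. So (8) gives
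$$\chi(\mathbf c)-\sum_{\mathbf c'\to\mathbf c}\chi(\mathbf c')=\varepsilon(\mathbf c).\tag{9}$$
Here $\varepsilon(\mathbf c)$ is $2^m-1$ times the coefficient of $v^m$ in $Y_0$ if $\mathbf c$ is initial, and is zero otherwise.

Let $\mathbf c_0$ be the initial configuration with code $Q^k$. Consider all configurations whose run meets the run of $\mathbf c_0$. This set is closed under successors and predecessors, and contains no halting configuration. By (7), its only initial configuration is $\mathbf c_0$. Since $\chi$ has finite support, summing (9) over this set gives $\varepsilon(\mathbf c_0)=0$. Thus $v^{Q^k}$ does not occur in $Y_0$. □

*Proof of Theorem 3.1.* Apply Proposition 2.2 to the grid system given by Lemmas 3.2 and 3.1, and put $\Psi_k=\psi_{Q^k}$. Every step of the construction is effective. □

Taking a non-recursive $S$ gives the following.

**Corollary 3.1.** *There is $f\in\mathbb Z[X_1,X_2,X_3]$ with $f(0)=0$ such that, for every $r>0$, the support of $B=B([f\le r])$ is not recursive, and no algorithm decides whether a rational polynomial in $B$ belongs to a certain fixed ideal with two generators.*

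**Remark 3.1.** If $r$ is not a critical value of $f$, then $[f\le r]$ is the closure of its interior. For such a set, the bounded algebra is isomorphic to the ring of regular functions on a nonsingular quasi-projective real variety birational to the ambient space [6, Proposition 12]. So the algebra of Corollary 3.1 is then the ring of regular functions on a nonsingular rational threefold.

**Example 1.** Let $f$ be as in Corollary 3.1, and put
$$F=(f,\ X_1^2X_4^2,\ X_2^2X_4^2,\ X_3^2X_4^2,\ X_4^2).$$
Let $W$ consist of the exponents of the last four entries. Then $F$ is $W$-asymptotic. The cone $C(W)$ is unimodular, with generators $(1,0,0,1)$, $(0,1,0,1)$, $(0,0,1,1)$ and $(0,0,0,1)$. We have
$$[f\le r_1]\times\{0\}\subset[F\le r]\subset[f\le r_1]\times\mathbb R.$$
So setting $X_4=0$ retracts $B([F\le r])$ onto its subalgebra $B([f\le r_1])$. Both conclusions of Corollary 3.1 therefore hold for the middle algebra in (1).

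**3.1. Recognizing convex cone supports.**

**Theorem 3.2.** *No algorithm decides, given $f\in\mathbb Z[X_1,\dots,X_4]$ with $f(0)=0$, whether $\operatorname{supp}B([f\le1])=C\cap\mathbb N^4$ for some convex cone $C$.*

*Proof.* It is undecidable whether the set $S$ recognized by a given machine contains $0$. To the system of Lemma 3.2 add an unknown $Y^*\in\mathbb R[v]$ and the two equations
$$Y_0(z+1)-Y_0(z)=Y^*(z+1)-Y^*(z)=Y_0(z+2)-Y_0(z+1).$$
They can be solved for $Y^*$ exactly when $\deg Y_0\le1$. Constants always lie in the output space of a difference system. Hence $V=\mathbb R+\mathbb Rv$ if $0\in S$, and $V=\mathbb R$ otherwise.

Pass to the grid system of Lemma 3.1, and keep $x,y,z,t$ as independent variables. Let $f$ be given by Lemma 2.1 for the sets $\mathcal Z_\ell$ and
$$\mathcal Z'=\{x,\ y,\ z-1,\ tx,\ ty,\ t(z-1)\}.$$
Put $B=B([f\le1])$. By Lemma 2.5, $G\in B$.

Let $h=\sum_jt^jh_j(x,y,z)\in B$. It is bounded on the line $(x,y,z)=(0,0,1)$, so $h_1(0,0,1)=0$. Over a branch of $\ell$ of weight $d$, the tube $K(\mathcal Z_\ell,1)$ contains all points with $\sigma$ large and $|t|\le\epsilon\sigma^{-d}$, for some $\epsilon>0$. By $(*)$, $h_0=O(1)$ and $h_1=O(\sigma^d)$ on the branch. Lemmas 2.3 and 2.4 give $h_0|_\ell\in\mathbb R[\pi_\ell]$ and $h_1(0,0,v)\in V$.

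Write $h_0=\varphi_i(\pi_\ell)$ on $x=i$ and $h_0=\tilde\varphi_j(\pi_\ell)$ on $y=j$. Then $\varphi_i(z)=\tilde\varphi_j(\pi_{ij}(z))$ for all $i,j$. Row $0$ gives $\tilde\varphi_j=\varphi_0$ for all $j$. A row containing both $z+1$ and $z$ then shows that $\varphi_0$ is constant. So $h_0$ is constant on the planes $x=0$ and $y=0$, and the linear part of $h$ at the origin is $h_1(0,0,0)\,t$.

Now express $f$ and $B$ in the coordinates defined by
$$x=X_1,\qquad y=X_1+X_2,\qquad z=X_3,\qquad t=X_1+X_2+X_3+X_4.$$

Suppose $0\notin S$. Then $h_1(0,0,z)$ is constant and vanishes at $z=1$, so no element of $B$ has a linear term. But $X_1^2$ occurs in $G$. Thus the support contains $(2,0,0,0)$ and not $(1,0,0,0)$, and it is not of the form $C\cap\mathbb N^4$.

Suppose $0\in S$. Choose a rational solution with $\Omega_0=v-1$. Then $u_\Omega\in(x,y,z-1)$, so $h=t\,u_\Omega$ is bounded on $K(\mathcal Z',c)$ as well as on the tubes. Hence $h\in B$. The lowest form of $h$ is $-t$, so every monomial of degree $k$ occurs in $h^k$. The support is therefore $\mathbb N^4$. □

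Theorem 3.2 concerns the support only, and makes no claim about the stronger property $B=\mathcal A(C)$. We do not know whether it remains true in three variables.

**3.2. Decidable cases.** The last result shows that Corollary 3.1 is sharp.

**Proposition 3.1.** *Let $K\subset\mathbb R^n$ be a semi-algebraic set defined over $\mathbb Q$. In the membership problems below, the generators and the tested element are rational polynomials in $B(K)$.*

(i) *The support of $B(K)$ is recursively enumerable, and membership in principal ideals of $B(K)$ is decidable.*

(ii) *If $n\le2$ and $K$ is the closure of its interior, then the support is recursive, and membership in finitely generated ideals is decidable.*

*Proof.* (i) For fixed $\alpha$ and $\delta$, the existence of a bounded polynomial of degree at most $\delta$ containing $X^\alpha$ is a first-order sentence over $\mathbb R$. It is decidable by Tarski's theorem, and letting $\delta$ grow enumerates the support. For a nonzero principal ideal, divide by the generator in $\mathbb Q[X]$ and test whether the quotient is bounded.

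(ii) By [9], the polynomials bounded on an open semi-algebraic subset of $\mathbb R^n$, $n\le2$, form a finitely generated algebra. So $B(K)=B(\operatorname{int}K)$ is finitely generated. Its elements of degree at most $\delta$ form a linear space definable over $\mathbb Q$, which has a basis with real algebraic coefficients. Hence we may choose finitely many generators over a real number field, all vanishing at the origin.

A monomial $X^\alpha$ occurs in $B(K)$ exactly when it occurs in a product of at most $|\alpha|$ of these generators, and this is a finite test. Ideal membership is decided by Gröbner bases in a finite presentation of the algebra over the number field. Extending scalars to $\mathbb R$ does not change the answer. □
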